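\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6in, 10in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{A Short Proof for Optimal Coverage of a Tree with Multiple Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $k$ robots, placed at given vertices of a tree with $n$ vertices and unit-length edges, has to visit every vertex. Aldana-Galv\'an et al.\ showed that the minimum total length of the walks can be found in polynomial time when the robots start at one or two vertices and are not required to meet. They left the case of arbitrary starting positions open. We give a proof that consists of one counting lemma and one recurrence. It applies to arbitrary starting positions and yields optimal walks in $O(k^2n)$ time. For two starting vertices, it gives the optimal lengths for all pairs of team sizes up to $k$ in $O(k^3n)$ time instead of $O(k^4n)$. We also give short proofs of their hardness results: when $k$ is part of the input, it is NP-hard to minimize the total length with periodic rendezvous, and to minimize the time with or without them.
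\end{abstract}
\medskip

\noindent\textbf{Keywords}: Tree Cover; Multi-Robot Coverage; Vehicle Routing; Network Flows; Dynamic Programming.

\section{Introduction}

When several robots share the inspection of a terrain, one may want to save either energy or time. Aldana-Galv\'an et al.~\cite{aldana} studied both objectives for terrains modeled by a tree known in advance. They found that minimizing time is NP-hard, whereas the total distance can be minimized in polynomial time if the robots start at no more than two vertices. The main purpose of this paper is to give a simpler proof of the latter theorem. The new proof needs no restriction on the starting vertices.

We first recall the model. Let $T=(V,E)$ be a tree with $n$ vertices and edges of unit length. In each step a robot either waits or moves to an adjacent vertex, and robots never obstruct each other. The sequence of positions of a robot is its \emph{walk}. The \emph{time} of a walk counts all its steps, and its \emph{length} counts only the moves. A \emph{strategy} $S$ consists of one walk for each robot, and it is \emph{covering} if every vertex lies on one of the walks. Its length $l(S)$ is the sum of the lengths of its walks, and its time $t(S)$ is the largest of their times.

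A \emph{rendezvous} is a moment at which all robots occupy one vertex. A strategy has \emph{period} $p$ if its walks end together in a rendezvous, and at most $p$ steps pass before the first rendezvous and between consecutive ones. The input lists the starting vertex of each of the $k\ge1$ robots, so its size is at least $k$. The four problems of~\cite{aldana} ask for a covering strategy as follows.

\begin{itemize}
\item \textbf{Minimum Length Covering Problem (MLCP).} Minimize $l(S)$.
\item \textbf{MLCP with Rendezvous (MLCPR).} Minimize $l(S)$ subject to a given period $p$.
\item \textbf{Minimum Time Covering Problem (MTCP).} Minimize $t(S)$.
\item \textbf{MTCP with Rendezvous (MTCPR).} Minimize $t(S)$ subject to a given period $p$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\hline
Problem & In \cite{aldana} & Here & \\
\hline
MLCP, one source, all team sizes up to $k$ & $O(k^2n)$ & $O(k^2n)$ & Corollary~\ref{cor:tables}\\
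MLCP, two sources, all pairs of sizes up to $k$ & $O(k^4n)$ & $O(k^3n)$ & Corollary~\ref{cor:tables}\\
MLCP, $k$ robots at arbitrary given vertices & open & $O(k^2n)$ & Theorem~\ref{thm:main}\\
MLCPR, MTCP, MTCPR, with $k$ in the input & NP-hard & NP-hard & Theorems~\ref{thm:lcsr}, \ref{thm:tcs}\\
\hline
\end{tabular}
\caption{Results for trees with unit-length edges. A source is a vertex at which robots start.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists the results. The solution of the MLCP in~\cite{aldana} first determines the shape of optimal walks by a series of exchange arguments (Lemmas 3.1 and 3.5 there) and proves a converse (Lemma 3.2). It then builds three dynamic programs, each on top of the previous one, the last two with three cases each (Theorems 3.3, 3.4 and 3.6).

Our proof does not examine the shape of optimal walks. We fix only how many robots \emph{finish} at each vertex. This determines the net number of robots that cross each edge, and a direct count then gives the optimal length. The resulting formula does not distinguish robots by their origin. Hence a single recurrence minimizes it, however many sources there are.

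Section~2 discusses earlier work. Section~3 contains the complete solution of the MLCP. Sections~4 and~5, which do not depend on it, prove the hardness results, and Section~6 concludes.

\section{Related work}

The closest work is~\cite{aldana}, and we keep two of its ideas. Its expression (2) writes the optimal length as the total length of $k$ paths plus twice the number of vertices that they miss. Our formula~\eqref{eq:cost} is a version of this expression in which the paths are replaced by the numbers of robots finishing at the vertices. Also, we process a rooted tree one child at a time, as its one-source algorithm does. We know of no other proof of the two-source theorem, and of no earlier solution for arbitrary sources.

The one-source problem was also solved, for edge-weighted trees, by Czyzowicz, Diks, Moussi and Rytter~\cite{cdmr}. Osula~\cite{osula} gave a linear-time algorithm for a one-source variant in which any number of robots may be used at a fixed price each. We claim no improvement in running time for one source.

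Czyzowicz et al.~\cite{sharing} studied agents that start at arbitrary vertices of a tree and can share energy. Their dynamic program is indexed by the net number of agents leaving a subtree, so this way of counting is not new. Their problem differs from the MLCP in that every edge must be covered and agents may stop inside edges. In the MLCP with several sources, some edges may stay unused. The first term of~\eqref{eq:cost} is the classical cost of transporting one distribution to another on a tree, and we realize it by the standard decomposition of an acyclic flow into paths.

Hardness of minimum-time exploration of a known tree appears already in~\cite{fgkp}. Like those of~\cite{aldana}, our reductions encode the numbers of a 3-PARTITION instance as paths with a common end. The one for the MTCP is theirs with shorter auxiliary paths; a similar weighted star appears in~\cite{sharing}. For the MLCPR we replace their auxiliary path by a surplus of robots. What remains is the familiar encoding of bin packing by vehicle routes on a tree; compare~\cite{llm}.

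\section{Minimum Length Covering Problem (MLCP)}

Let $R\neq\emptyset$ be the set of \emph{sources}, and let $a(v)$ robots start at $v$, where $a(v)=0$ for $v\notin R$. We call these robots \emph{free}, since they may finish anywhere. To cover the boundary cases in~\cite{aldana}, we also allow $a(v)=0$ at a source $v$. By their convention, this means that $v$ holds one robot that must finish at $v$. In the MLCP itself all robots are free.

A \emph{distribution} on a tree is a function $b$ from its vertices to the nonnegative integers. We write $b(H)$ for its sum over the vertices of a subtree $H$, and similarly $a(H)$. A strategy \emph{ends in} $b$ if exactly $b(v)$ free robots finish at each vertex $v$.

Root $T$ at any vertex, and let $T_w$ be the subtree formed by $w$ and its descendants. Given $b$, define for the edge $e$ between $w$ and its parent
\[
f(e):=b(T_w)-a(T_w).
\]
Call $e$ \emph{active} if $f(e)\neq0$. Call a vertex \emph{idle} if it is neither a source nor an end of an active edge. Put
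\begin{equation}\label{eq:cost}
\cost(b):=\sum_{e\in E}|f(e)|+2\cdot\#\{\text{idle vertices}\}.
\end{equation}

\begin{lemma}\label{lem:cost}
Let $b$ be a distribution on $T$ with $b(T)=a(T)$. The minimum length of a covering strategy that ends in $b$ is $\cost(b)$.
\end{lemma}

\begin{proof}
Consider a covering strategy that ends in $b$. The number of downward traversals of an edge $e$ minus the number of upward traversals is $f(e)$. Thus the active edges contribute at least $\sum_e|f(e)|$ to the length. Now run the walks one after another, and assign to each idle vertex the edge through which it is first entered. The other end of that edge is a source or was entered earlier, so no edge is assigned twice. An assigned edge is traversed but is not active, so it is traversed at least twice. The length is therefore at least $\cost(b)$.

Conversely, direct each active edge $e$ downward if $f(e)>0$ and upward otherwise. Let $\inn(v)$ and $\out(v)$ be the sums of $|f(e)|$ over the edges entering and leaving $v$. The definition of $f$, together with $b(T)=a(T)$ at the root, gives
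\[
a(v)+\inn(v)-\out(v)=b(v)\ge0 .
\]
Since $T$ has no cycles, we can process the vertices in topological order, sending $|f(e)|$ free robots along each outgoing edge $e$. There are enough of them, because $v$ holds $a(v)+\inn(v)$ free robots when its turn comes. The resulting strategy ends in $b$, has length $\sum_e|f(e)|$, and visits exactly the vertices that are not idle.

While unvisited vertices remain, one of them, say $y$, has a visited neighbor $x$, because $T$ is connected and $R\ne\emptyset$. Replace one occurrence of $x$ in a walk by $x,y,x$. This covers the idle vertices at a cost of $2$ each and changes no initial or final position.
\end{proof}

\subsection{Robots Starting at Arbitrary Vertices}

It remains to minimize~\eqref{eq:cost} over $b$.

\begin{theorem}\label{thm:main}
Let $T$ be a tree with $n$ vertices and unit-length edges. For $k$ robots starting at arbitrary given vertices, a covering strategy of minimum length can be computed in $O(k^2n)$ time.
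\end{theorem}

\begin{proof}
Order the children of each vertex. A \emph{piece} with root $v$ is the subtree induced by $v$ and the trees $T_w$ of the first few children $w$ of $v$, possibly none or all of them. There are $2n-1$ pieces.

A distribution $b$ on a piece $H$ determines $f$ on the edges of $H$. So we can evaluate~\eqref{eq:cost} within $H$, ignoring all other vertices and edges. For $c\in\{0,2\}$, do so with one change: if the root of $H$ is idle in $H$, charge it $c$ instead of $2$. Let $C[H,j,c]$ be the minimum of this value over all distributions $b$ on $H$ with $b(H)=j$. By Lemma~\ref{lem:cost},
\begin{equation}\label{eq:opt}
\text{the minimum length of a covering strategy is } C[T,a(T),2].
\end{equation}

If $H$ is a single vertex $v$, then $C[H,j,c]$ is $0$ for $v\in R$ and $c$ otherwise. Any other piece $H$, with root $v$, consists of a smaller piece $G$ with root $v$, the piece $K=T_w$ for the last child $w$ of $v$ in $H$, and the edge $e=vw$. We claim that
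\begin{equation}\label{eq:rec}
C[H,j,c]=\min_{0\le i\le j}
\begin{cases}
C[G,j-i,c]+C[K,i,2] & \text{if } i=a(K),\\[2pt]
C[G,j-i,0]+C[K,i,0]+|i-a(K)| & \text{if } i\neq a(K).
\end{cases}
\end{equation}
Indeed, fix $i=b(K)$, so that $f(e)=i-a(K)$. If $i=a(K)$, then $e$ is not active. It costs nothing, and $v$ and $w$ are idle in $H$ exactly when they are idle in $G$ and $K$, where they are charged $c$ and $2$, respectively. If $i\ne a(K)$, then $e$ is active. It costs $|i-a(K)|$, and neither $v$ nor $w$ is charged. No other term of~\eqref{eq:cost} is affected by $e$, and the distributions on $G$ and $K$, with totals $j-i$ and $i$, can be chosen independently. This proves~\eqref{eq:rec}.

There are $O(kn)$ entries with $0\le j\le k$. Going from smaller pieces to larger ones, we compute each in $O(k)$ time. Tracing back the minimizers from $C[T,k,2]$ gives an optimal $b$, and $\cost(b)\le\cost(a)<2n$. The construction in Lemma~\ref{lem:cost} then produces the walks in $O(n+k)$ time, if we store them as linked lists and insert the idle vertices by a graph search from the visited ones.
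\end{proof}

\subsection{Robots Starting at One or Two Vertices}

Theorems 3.3 and 3.6 of~\cite{aldana} compute the optimal lengths for all team sizes at once. In their notation, $\textsc{One-source}[T,u,j]$ is the optimal length for $R=\{u\}$ and $a(u)=j$. For $u\ne v$, $\textsc{Two-sources}[T,u,v,s,t]$ is the optimal length for $R=\{u,v\}$, $a(u)=s$ and $a(v)=t$.

\begin{corollary}\label{cor:tables}
The values $\textnormal{\textsc{One-source}}[T,u,j]$ for all $1\le j\le k$ can be computed in $O(k^2n)$ total time. The values $\textnormal{\textsc{Two-sources}}[T,u,v,s,t]$ for all $0\le s,t\le k$ can be computed in $O(k^3n)$ total time.
\end{corollary}

\begin{proof}
Root $T$ at $u$. The piece $K$ in~\eqref{eq:rec} never contains $u$, so the table $C$ does not depend on $a(u)$. By~\eqref{eq:opt}, the one-source values are the entries $C[T,j,2]$ of a single table. For each of the $k+1$ choices of $t$, the two-source values are the entries $C[T,s+t,2]$ of a single table, filled for $j\le 2k$.
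\end{proof}

\section{Minimum Length Covering Problem with Rendezvous (MLCPR)}

The MLCPR is hard even with a single source. Its decision version is the following.

\begin{problem}[LCSR]
Given a tree, $k$ robots at one vertex $u$, and positive integers $p$ and $\ell$, is there a covering strategy with period $p$ and length at most $\ell$?
\end{problem}

We reduce from the next problem, which is NP-complete even when its numbers are written in unary~\cite[problem SP15]{gj}.

\begin{problem}[3-PARTITION]
Given positive integers $B$ and $d_1,\dots,d_{3m}$ with $B/4<d_i<B/2$ and $\sum_i d_i=mB$, can the $d_i$ be split into $m$ groups, each of sum $B$?
\end{problem}

As the total is $mB$, it is equivalent to ask for at most $m$ groups, each of sum at most $B$. Let $X$ be the tree formed by $3m$ paths of lengths $d_1,\dots,d_{3m}$ that share one end $z$ and are otherwise disjoint. We call these paths \emph{legs} and their other ends \emph{tips}. The tree $X$ has $mB$ edges, so all the instances below have polynomial size.

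\begin{theorem}\label{thm:lcsr}
LCSR is NP-complete. Hence the MLCPR is NP-hard when $k$ is part of the input.
\end{theorem}

\begin{proof}
The robots can always follow a depth-first tour together, so the optimal length is less than $2kn$. Steps in which no robot moves can be deleted. Thus some optimal strategy has fewer than $2kn$ steps, and LCSR is in NP.

For hardness, attach a new vertex $u$ to the vertex $z$ of $X$, and set
\[
p:=2B+2,\qquad \ell:=mp,\qquad k:=\ell+1 .
\]
Given a 3-partition, send one robot for each group to walk out and back along the legs of that group and return to $u$ at time $p$. The other robots wait at $u$. This strategy has period $p$ and length $\ell$.

Conversely, take a covering strategy with period $p$ and length at most $\ell$. Since $k>\ell$, some robot never moves, so every rendezvous takes place at $u$. The moves of the robots therefore split into trips, each leaving $u$ once and returning within $p$ steps. Let $q$ be the number of trips, and assign each leg to a trip that reaches its tip. A trip traverses $uz$ and all edges of its legs at least twice. Hence its legs have total length at most $(p-2)/2=B$. Summing over the trips gives $2q+2mB\le\ell$, that is, $q\le m$. So the trips define a 3-partition.
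\end{proof}

\section{Minimum Time Covering Problem (MTCP)}

The tree $X$ also serves for both versions of the time objective.

\begin{problem}[TCS]
Given a tree, the starting vertices of $k$ robots, and a positive integer $t$, is there a covering strategy of time at most $t$?
\end{problem}

\begin{theorem}\label{thm:tcs}
TCS is NP-complete, and it is also NP-hard when a period $p$ is prescribed in the input. Both statements hold with a single source. Hence the MTCP and the MTCPR are NP-hard when $k$ is part of the input.
\end{theorem}

\begin{proof}
A depth-first tour shows that the optimal time is less than $2n$, so TCS is in NP. For hardness, add to $X$ another $m$ legs of length $B$, called \emph{long}. Place $m$ robots at $z$ and set $t:=3B$. Given a 3-partition, each robot walks out and back along the legs of one group and then walks down its own long leg.

Conversely, take a covering strategy of time at most $3B$, and assign each leg to a robot that reaches its tip. A robot must come back from all its legs but the last. If its legs have total length $\sigma>0$ and the last has length $\lambda\le B$, then $2\sigma-\lambda\le3B$. So $\sigma\le2B$, with equality only if $\lambda=B$. The legs have total length $2mB$, so equality holds for all $m$ robots. Every robot thus has a long leg, hence exactly one, and its other legs have total length $B$. This is a 3-partition.

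For the version with rendezvous, use $X$ itself, with $m$ robots at $z$ and $t:=p:=2B$. We may assume $m\ge3$. Given a 3-partition, each robot walks out and back along the legs of one group. Conversely, suppose that a covering strategy of time at most $2B$ ends with all robots at $y$. Each edge between $z$ and $y$ is traversed at least $m\ge3$ times, and each other edge at least twice. There are $mB$ edges and at most $2mB$ moves, so $y=z$. Each robot therefore returns to $z$, and the legs whose tips it reaches have total length at most $B$. Assigning each leg to one such robot gives a 3-partition.
\end{proof}

\section{Conclusions}

On a tree with unit-length edges, the minimum length of a covering strategy is an explicit function of the numbers of robots that start and finish at each vertex. One recurrence minimizes this function. This proves the one- and two-source theorems of~\cite{aldana} together, and it answers the main question left there: the MLCP is solvable in polynomial time for any number of sources. We have not tried to optimize the dependence on $k$, and it would be interesting to know whether arbitrary sources can be handled in time nearly linear in $n+k$.

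\end{document}
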